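# Robust Estimation from Censored Data when the Covariate Model is Wrong: A Characterization of the Density Power Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Basu (2014) estimate a censored regression by minimizing the density power divergence for the joint density of the response and the covariates. We ask when the regression estimate survives a wrong model for the covariates. For general parametric models, the full regression parameter survives if and only if a Rényi entropy of the conditional model is free of that parameter. This fails for exponential regression. On the logarithmic time scale, however, the slopes of an accelerated failure time model remain consistent for arbitrary covariate and error densities. Our main theorem determines all regular affine equivariant M-estimating equations that share this property near the normal model. Their weights are exponential or solve a second order linear differential equation. In particular, the density power divergences are the only smooth Bregman divergences with the property. The classification also gives the cost of the property. For uncensored data and gross error sensitivity $\Gamma$, the smallest possible loss of efficiency has exact order $\Gamma^{-4}$. The minimum density power divergence estimator has a loss of order $\Gamma^{-2}$, and a simple modification attains the optimal order.

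**Keywords:** Censored Data; Density Power Divergence; Misspecified Covariate Distribution; M-Estimator; Accelerated Failure Time Model; Influence Function.

## 1 Introduction

In a survival study, a lifetime $Y$ is recorded together with covariates $X\in\mathbb R^p$ and is subject to right censoring by a variable $C$. The data are $n$ independent copies of $(Z,\delta,X)$, where $Z=\min(Y,C)$ and $\delta=I(Y\le C)$. Let $Z_{(i,n)}$ be the ordered times, with concomitants $\delta_{[i,n]}$ and $X_{[i,n]}$. Stute (1993) estimates the law $G$ of $(X,Y)$ by the measure $\widehat G$ that puts mass
$$
W_{in}=\frac{\delta_{[i,n]}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{[j,n]}}
$$
at $(X_{[i,n]},Z_{(i,n)})$.

Building on Basu et al. (1998, 2006), Ghosh and Basu (2014) fit a joint density $f_\theta(y|x)f_\gamma(x)$ to $\widehat G$ by minimizing the density power divergence. In the resulting minimum density power divergence estimator (MDPDE), the factor $f_\gamma$ downweights leverage points. This factor is usually chosen for convenience, and in their worked examples it is normal. A wrong $f_\gamma$ is harmless for the log-likelihood, which separates into a part for $\theta$ and a part for $\gamma$. The density power divergence does not separate. We therefore ask: *when may the covariate model be wrong, and could another joint criterion do better?*

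Buja et al. (2019) study the dependence of regression functionals on the covariate law. Their density power criteria are conditional and contain no covariate model. For complete data, regression through a robust joint fit goes back to Maronna and Morgenthaler (1986), and Croux et al. (2003) show that it is valid for symmetric errors. Errors in survival models are typically skewed.

The closest work is that of Nordhausen and Tyler (2015), which follows Oja et al. (2006). They show by examples and simulations that common robust scatter matrices give biased slopes when both the covariates and the errors are skewed. They also prove that passing to pairwise differences removes the bias. They do not determine which weight functions are free of it, and we know of no such classification. Virta (2018) characterizes the covariance matrix by stronger structural requirements. Kanamori and Fujisawa (2014) characterize density power criteria by affine invariance, a property shared by all the equations in our main theorem.

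Section 2 collects the background results. Section 3 gives an entropy criterion for general parametric models and applies it to exponential regression. It also treats the accelerated failure time (AFT) model. Section 4 contains the classification (Theorem 4.2) and the resulting characterization of the density power divergence. Section 5 derives the optimal trade-off between efficiency and sensitivity (Theorem 5.1), which is illustrated in Section 6. Section 7 concludes.

## 2 Preliminary Concepts and Results

### 2.1 Limit Theorems for $\widehat G$

Write $G_C$ and $G_Z$ for the distribution functions of $C$ and $Z$. Statements about $\widehat G$ use the following assumption.

**(A)** $Y$ and $C$ are independent with continuous distributions, $P(Y\le C\,|\,X,Y)=P(Y\le C\,|\,Y)$, and the support of $C$ is unbounded.

**Proposition 2.1** (Stute, 1993, 1996). *Assume (A). If $\phi$ is $G$-integrable, then $\int\phi\,d\widehat G\to\int\phi\,dG$ almost surely. Suppose also that*
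$$
\int\frac{|\phi|^2}{1-G_C(y)}\,dG<\infty,\qquad
\int|\phi|\Big\{\int_0^y\frac{dG_C}{(1-G_C)(1-G_Z)}\Big\}^{1/2}dG<\infty. \tag{1}
$$
*Then $\sqrt n\int\phi\,d(\widehat G-G)$ has a centered normal limit, whose covariance we denote by $\Omega_\phi$.*

Applying the first part to a countable class of functions shows that $\widehat G\to G$ weakly, almost surely.

### 2.2 The Density Power Divergence and its Logarithmic Version

Fix $\alpha>0$ and put
$$
M_\theta(x)=\int f_\theta(y|x)^{1+\alpha}dy .
$$
Thus $-\alpha^{-1}\log M_\theta(x)$ is the Rényi entropy of order $1+\alpha$ of $f_\theta(\cdot|x)$. At a law $P$, the MDPDE functional minimizes
$$
H_P(\theta,\gamma)=\int f_\gamma^{1+\alpha}M_\theta\,dx-\frac{1+\alpha}{\alpha}\int f_\gamma(x)^\alpha f_\theta(y|x)^\alpha\,dP .
$$
The estimator is obtained at $P=\widehat G$. The logarithmic version (Windham, 1995; Jones et al., 2001; Fujisawa and Eguchi, 2008) maximizes
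$$
L_P(\theta,\gamma)=\Big(\int f_\gamma^{1+\alpha}M_\theta\,dx\Big)^{-\alpha/(1+\alpha)}\int f_\gamma^\alpha f_\theta^\alpha\,dP .
$$

## 3 The MDPDE under a Misspecified Covariate Model

### 3.1 General Parametric Models

Let $P_h$ have density $f_\theta(y|x)f_\gamma(x)\{1+h(x)\}$, where $\|h\|_\infty<1$ and $\int hf_\gamma=0$. The conditional model is then correct and the covariate model may be wrong. The following is a minimal form of Fisher consistency for $\theta$.

**Definition 3.1.** The MDPDE *protects $\theta$* at $(\theta,\gamma)$ if, for every neighborhood of $\gamma$ and every $h$ with $\|h\|_\infty$ small enough, some $\tilde\gamma$ in that neighborhood satisfies $\nabla H_{P_h}(\theta,\tilde\gamma)=0$.

Put $u_\gamma=\partial_\gamma\log f_\gamma$ and $v_\theta=\partial_\theta\log M_\theta$. We assume the following at each point of an open product parameter space.

**(B1)** $f_\gamma>0$ on $\mathbb R^p$ and $M_\theta<\infty$. Both $\int f_\gamma^{1+\alpha}M_\theta$ and $f_\gamma^\alpha f_\theta^\alpha$ are twice continuously differentiable in the parameters. The latter and its derivatives are locally dominated by a function integrable under the model. The integrals $M_\theta$ and $\int f_\gamma^{1+\alpha}M_\theta$ may be differentiated once under the integral sign, and so may $\int f_\gamma$ and $\int v_\theta f_\gamma$ with respect to $\gamma$.

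**(B2)** At the model law, the Hessian of $H$ with respect to $\gamma$ is nonsingular.

**(B3)** $f_\gamma^\alpha M_\theta(|u_\gamma|+|v_\theta|)\to0$ as $|x|\to\infty$.

**Theorem 3.1.** *Under (B1)–(B3), protection at $(\theta,\gamma)$ implies $\int v_\theta f_\gamma\,dx=0$. Protection holds at every parameter value if and only if, for every $\theta$, $\partial_\theta M_\theta(x)=0$ for almost all $x$.*

**Proof:** With $g=f_\gamma(1+h)$, differentiation gives
$$
\partial_\theta H_{P_h}(\theta,\tilde\gamma)=\int f_{\tilde\gamma}^\alpha M_\theta v_\theta\,(f_{\tilde\gamma}-g),\qquad
\partial_\gamma H_{P_h}(\theta,\tilde\gamma)=(1+\alpha)\int f_{\tilde\gamma}^\alpha M_\theta u_{\tilde\gamma}\,(f_{\tilde\gamma}-g).
$$
By (B1), (B2) and the implicit function theorem, the second expression has exactly one zero $\tilde\gamma$ near $\gamma$ when $h$ is small, and $\tilde\gamma\to\gamma$ as $\|h\|_\infty\to0$. If $v_\theta=0$, the first expression also vanishes. This proves sufficiency.

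Now suppose that protection holds at $(\theta,\gamma)$. Take a bounded $h$ with
$$
\int hf_\gamma=0,\qquad\int hf_\gamma^{1+\alpha}M_\theta u_\gamma=0,
$$
and scale it to be small. The unique zero is then $\tilde\gamma=\gamma$, so protection forces $\int hf_\gamma^{1+\alpha}M_\theta v_\theta=0$.

A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence
$$
f_\gamma^\alpha M_\theta v_\theta=c+Af_\gamma^\alpha M_\theta u_\gamma\quad\text{a.e.}
$$
for some vector $c$ and matrix $A$. By (B3), $c=0$. Thus $v_\theta=Au_\gamma$, and so $\int v_\theta f_\gamma=0$.

If this holds for all $\gamma$, differentiation in $\gamma$ gives $\int v_\theta u_\gamma^\top f_\gamma=0$. Multiplying by $A^\top$ gives $\int v_\theta v_\theta^\top f_\gamma=0$. $\square$

The logarithmic version needs much less. Let $\pi_{\theta,\gamma}$ be the probability density in $x$ proportional to $f_\gamma^{1+\alpha}M_\theta$.

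**Proposition 3.2.** *Suppose that $f_\gamma>0$ and that the family $\{\pi_{\theta,\gamma}\}_\gamma$ is the same for every $\theta$. Let $P$ have conditional density $f_{\theta_0}$ and any covariate law for which $L_P(\theta_0,\cdot)$ is finite. Then every maximizer of $L_P$ satisfies $f_\theta(\cdot|X)=f_{\theta_0}(\cdot|X)$ almost surely.*

**Proof:** Put $r=\alpha/(1+\alpha)$ and choose $\tilde\gamma$ with $\pi_{\theta_0,\tilde\gamma}=\pi_{\theta,\gamma}$. As in Fujisawa and Eguchi (2008), we apply Hölder's inequality in $y$:
$$
L_P(\theta,\gamma)=E\Big[\pi_{\theta,\gamma}^{\,r}M_\theta^{-r}\int f_\theta^\alpha f_{\theta_0}\,dy\Big]\le E\big[\pi_{\theta,\gamma}^{\,r}M_{\theta_0}^{1-r}\big]=L_P(\theta_0,\tilde\gamma).
$$
Equality requires the two conditional densities to be proportional, and hence equal, almost surely. $\square$

### 3.2 Application (I): Exponential Regression

Let $Y$ given $X=x$ be exponential with mean $e^{x^\top\theta}$, and let the covariate model be $N_p(\gamma,I)$. This is the second application in Ghosh and Basu (2014). Here
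$$
M_\theta(x)=\frac{e^{-\alpha x^\top\theta}}{1+\alpha},\qquad v_\theta(x)=-\alpha x .
$$
The normal factor ensures (B1) and (B3). The Hessian in (B2) is $(1+\alpha)\int u_\gamma u_\gamma^\top f_\gamma^{1+\alpha}M_\theta$, which is positive definite. By Theorem 3.1, the MDPDE fails to protect $\theta$ whenever $\gamma\ne0$, for every $\alpha>0$.

On the other hand, $\pi_{\theta,\gamma}$ is normal with mean $\gamma-\alpha\theta/(1+\alpha)$ and covariance $I/(1+\alpha)$. Proposition 3.2 therefore applies to every covariate law.

### 3.3 Application (II): AFT Models on the Logarithmic Scale

Suppose that
$$
T=\log Y=\beta_0^\top X+\epsilon, \tag{2}
$$
where $X$ and $\epsilon$ are independent and have Lebesgue densities. Put $\xi=(X,T)$ and $d=p+1$. Normal working models for $X$ and $\epsilon$ amount to fitting $N_d(\mu,\Sigma)$ to $\xi$. The fitted slope is $\beta=\Sigma_{xx}^{-1}\Sigma_{xt}$. From now on $P$ denotes the law of $\xi$, and $P_n$ is the image of $\widehat G$ under $(x,y)\mapsto(x,\log y)$.

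The function $M_\theta$ is now proportional to $\sigma^{-\alpha}$, where $\sigma^2$ is the residual variance. By Theorem 3.1 the full parameter is not protected. The slope is nevertheless always right. The proof combines two familiar ideas. Gaussian weights preserve independence, as in the Gaussian damping of Anderson et al. (2015), and an intercept absorbs asymmetry of the errors (Carroll and Welsh, 1988).

**Proposition 3.3.** *Under (2), every minimizer of $H_P$ has slope $\beta_0$. If (A) also holds, then almost surely $H_{P_n}$ has a global minimizer for all large $n$, and the slope of any sequence of such minimizers converges to $\beta_0$.*

**Proof:** Let $s=(\xi-\mu)^\top\Sigma^{-1}(\xi-\mu)$ and $m_P=\int e^{-\alpha s/2}dP$. After dropping a positive constant factor,
$$
H_P=|\Sigma|^{-\alpha/2}(b-m_P),\qquad b=\alpha(1+\alpha)^{-1-d/2}<1 .
$$
Parametrize the model by $\mu_x$, $\Sigma_{xx}$, $\sigma$, $\beta$ and the intercept $a$. Then $|\Sigma|=|\Sigma_{xx}|\sigma^2$ is free of $(a,\beta)$, and
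$$
m_P=E\Big[e^{-\alpha(X-\mu_x)^\top\Sigma_{xx}^{-1}(X-\mu_x)/2}\,j\big(a+(\beta-\beta_0)^\top X\big)\Big],\qquad j(v)=Ee^{-\alpha(\epsilon-v)^2/(2\sigma^2)} .
$$
The function $j$ is positive and analytic and vanishes at infinity, so it has finitely many maximizers. If $\beta\ne\beta_0$, its argument avoids them almost surely. Replacing $\beta$ by $\beta_0$ and $a$ by a maximizer of $j$ then strictly increases $m_P$. This proves the first assertion.

Weak convergence to an absolutely continuous law is uniform over convex Borel sets (Ranga Rao, 1962). The upper level sets of $e^{-\alpha s/2}$ are ellipsoids. Hence $\sup_{\mu,\Sigma}|m_{P_n}-m_P|\to0$ almost surely.

Taking $\Sigma$ large gives a point at which $H_P=-2c<0$. For large $n$, any point with $H_{P_n}\le-c$ or $H_P\le-c$ satisfies
$$
m_P\ge b/2,\qquad|\Sigma|^{-\alpha/2}\ge c .
$$
These points lie in a compact subset of the parameter space. Indeed, the ellipsoid $\{e^{-\alpha s/2}\ge b/4\}$ has $P$-mass at least $b/4$. Thin slabs have uniformly small mass, so the smallest eigenvalue of $\Sigma$ is bounded below. The bound on $|\Sigma|$ then bounds the largest eigenvalue, and tightness of $P$ bounds $\mu$.

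On this compact set $H_{P_n}\to H_P$ uniformly. Minimizers therefore exist, and each of their limit points minimizes $H_P$. $\square$

## 4 General M-estimators and their Asymptotic Properties

### 4.1 Classification of the Equations that Protect the Slope

We now ask which other joint fits behave as in Proposition 3.3. Put $R=\Sigma^{-1/2}(\xi-\mu)$ and $s=|R|^2$. The standard form of an affine equivariant M-estimating equation (Hampel et al., 1986, Chapter 5) is
$$
\Psi_P(\mu,\Sigma)=\int\psi(R)\,dP=0,\qquad
\psi(R)=\Big(w_0(s),\ w_1(s)R,\ w_2(s)\big(RR^\top-\tfrac sdI\big)\Big). \tag{3}
$$
The MDPDE has $w_1=w_2=e^{-\alpha s/2}$.

Let $\chi_k$ denote the chi-square law with $k$ degrees of freedom. We assume the following throughout.

**(C1)** The weights are Borel functions on $(0,\infty)$, and $|w_0|+s^{1/2}|w_1|+s|w_2|$ is bounded by a polynomial.

**(C2)** $\int w_0\,d\chi_d=0$, and the constants
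$$
c_0=\int w_0\,d\chi_{d+2},\qquad c_1=\int w_1\,d\chi_{d+2},\qquad c_2=\int w_2\,d\chi_{d+4}
$$
are nonzero.

No continuity or sign condition is imposed, and weights that agree almost everywhere are identified. As the next proof shows, (C2) says that $(0,I)$ is a nondegenerate root at the standard normal law.

Let $\varphi_k$ be the $N_k(0,I)$ density. Let $\mathcal P_\eta$ consist of the laws under which $X$ and $T$ are independent with densities $(1+h_1)\varphi_p$ and $(1+h_2)\varphi_1$, where $h_i\in C^1$ and $\|h_i\|_\infty+\|\nabla h_i\|_\infty<\eta$. These are models (2) with $\beta_0=0$. Other slopes and other normal centers follow by equivariance.

**Definition 4.1.** Equation (3) *protects the slope* if, for every neighborhood of $(0,I)$ and all sufficiently small $\eta$, each $P\in\mathcal P_\eta$ has a root in that neighborhood with $\Sigma_{xt}=0$.

The *reduced system* is obtained from (3) by imposing $\Sigma_{xt}=0$ and deleting the off-diagonal equation
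$$
E\,w_2(s)R_xR_t=0. \tag{4}
$$

**Lemma 4.1.** *Fix a sufficiently small ball around $(0,I)$. For small $\eta$ and $P\in\mathcal P_\eta$, the full system and the reduced system each have exactly one root in this ball. Consequently, the slope is protected if and only if this root of the reduced system satisfies (4) for all $P\in\mathcal P_\eta$ with $\eta$ small.*

**Proof:** If $g$ is the density of $P$, then
$$
\Psi_P(\mu,\Sigma)=\int\psi(r)\,|\Sigma|^{1/2}g(\mu+\Sigma^{1/2}r)\,dr .
$$
By (C1), this map is continuously differentiable near $(0,I)$. In $C^1$ norm it differs from its value at the normal law by $O(\eta)$. At the normal law it vanishes at $(0,I)$, and its derivative in the direction $(m,S)$ is
$$
-\Big(\tfrac12c_0\operatorname{tr}S,\ \ c_1m,\ \ c_2\big(S-\tfrac1d(\operatorname{tr}S)I\big)\Big). \tag{5}
$$
This linear map is invertible, and so is its restriction to the reduced system. The inverse function theorem gives the first assertion. For the second, note that a root of (3) with $\Sigma_{xt}=0$ is also a root of the reduced system. $\square$

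**Theorem 4.2.** *Let $p\ge1$ and $D=d/ds$. Equation (3) protects the slope if and only if one of the following holds.*

*(a) The weights $w_1$ and $w_2$ are multiples of the same function $e^{-\alpha s/2}$, with $\alpha\ge0$.*

*(b) The weight $w_2$ solves a homogeneous linear differential equation with constant coefficients of order two, but none of order one. Moreover, for an operator $Q=q_0+q_1D$ with constant coefficients and a constant $\kappa$, possibly zero,*
$$
w_1=Qw_2,\qquad Q^2w_2=\kappa w_0 .
$$

The proof uses two tools. The first is a smoothing operator. For signed measures $m$, $m_1$, $m_2$ on $(0,\infty)$, write
$$
(m\star f)(s)=\int f(s+r)\,m(dr),\qquad [m_1,m_2;f]=\iint f(s_1+s_2)\,m_1(ds_1)\,m_2(ds_2).
$$
Let $Kf=\chi_1\star f$, so that $K^kf=\chi_k\star f$. If $f$ is polynomially bounded away from the origin, then $Kf$ is continuous on $(0,\infty)$. The operator $K$ is injective on such functions, because $f=(1-2D)K^2f$ almost everywhere. The identity $r\,\chi_k(dr)=k\,\chi_{k+2}(dr)$ gives
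$$
K^k(sf)=sK^kf+kK^{k+2}f. \tag{6}
$$

The second tool is a bilinear form. Suppose that the least order of a constant coefficient equation solved by $w_2$ is two. Let $U$ be the solution space of that equation. It is spanned by translates of $w_2$, so its members grow at most polynomially. Let $\mathcal A=\{q_0+q_1D\}$, regarded as a commutative algebra of operators on $U$. The map $Q\mapsto Qw_2$ is a bijection from $\mathcal A$ onto $U$.

Translation by $r$ acts on $U$ as $e^{rD}\in\mathcal A$. Hence $m\star$ acts as $\widehat m=\int e^{rD}m(dr)\in\mathcal A$. Define
$$
\langle Q_1,Q_2\rangle=(Q_1Q_2w_2)(0),\qquad\text{so that}\qquad[m_1,m_2;Qw_2]=\langle\widehat m_1,Q\widehat m_2\rangle .
$$
This form is symmetric. It is nondegenerate because a member of $U$ that vanishes at zero together with its derivative is zero. In a plane with such a form, $u^\perp$ is a line and $u^{\perp\perp}=\mathbb Ru$ for $u\neq0$. Therefore
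$$
u^\perp\perp v^\perp\iff u\perp v\qquad(u,v\in\mathcal A\setminus\{0\}). \tag{7}
$$

**Proof of Theorem 4.2:** Steps 1–4 prove necessity and Step 5 proves sufficiency.

*Step 1: Test distributions.* Identify $\mathcal D=C_c^\infty(0,\infty)$ with the signed measures having these densities. Take $\ell_1,\ell_2,\zeta_1,\zeta_2\in\mathcal D$, where the $\zeta_i$ have total mass zero. Put $\nu_1=\chi_p+\zeta_1$ and $\nu_2=\chi_1+\zeta_2$, and define
$$
h_1(x)=\frac{d\zeta_1}{d\chi_p}(|x|^2)+\frac{p\,x_1}{|x|^2}\frac{d\ell_1}{d\chi_p}(|x|^2),\qquad
h_2(t)=\frac{d\zeta_2}{d\chi_1}(t^2)+\frac1t\frac{d\ell_2}{d\chi_1}(t^2).
$$
These functions are smooth and compactly supported. When they are small they define a law in $\mathcal P_\eta$. By parity and rotational symmetry, $(0,I)$ solves the reduced system for this law exactly when
$$
[\nu_1,\nu_2;w_0]=0,\qquad F(\nu_1,\nu_2):=\iint\Big(\frac{s_1}p-s_2\Big)w_2(s_1+s_2)\,d\nu_1\,d\nu_2=0, \tag{8}
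$$
and $[\ell_1,\nu_2;w_1]=[\nu_1,\ell_2;w_1]=0$. Equation (4) at $(0,I)$ reads $[\ell_1,\ell_2;w_2]=0$.

Call $(\nu_1,\nu_2)$ *balanced* if (8) holds. The pair $(\chi_p,\chi_1)$ is balanced. By Lemma 4.1, every balanced pair with small $\zeta_1,\zeta_2$ satisfies
$$
[\ell_1,\nu_2;w_1]=[\nu_1,\ell_2;w_1]=0\quad\Longrightarrow\quad[\ell_1,\ell_2;w_2]=0. \tag{9}
$$
By homogeneity, (9) holds for all $\ell_1,\ell_2\in\mathcal D$, whether small or not.

*Step 2: The differential equation.* Apply (9) at $(\chi_p,\chi_1)$. Its hypothesis becomes $\int A_1d\ell_1=\int A_2d\ell_2=0$, where $A_1=Kw_1$ and $A_2=K^pw_1$. Neither function is zero, since $w_1\ne0$.

If $\int A_2d\ell_2=0$, then $\ell_2\star w_2$ is annihilated by every $\ell_1$ that annihilates $A_1$. It is therefore a multiple of $A_1$. Choosing $\ell_0\in\mathcal D$ with $\int A_2d\ell_0=1$, we obtain
$$
U:=\{\ell\star w_2:\ell\in\mathcal D\}\subseteq\operatorname{span}\{A_1,\ \ell_0\star w_2\}. \tag{10}
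$$

We continue as in the classical treatment of Levi-Civita's functional equation. The space $U$ consists of smooth functions and is invariant under $D$. Being finite dimensional, it is closed in $L^1_{\rm loc}$, so an approximate identity shows that $w_2\in U$. By the Cayley–Hamilton theorem, $U$ is the solution space of a constant coefficient equation of order $\dim U\in\{1,2\}$. Since $w_2$ generates $U$, it solves no equation of lower order.

By (C1), the characteristic roots $\lambda$ have nonpositive real part. The operator $K$ acts on $U$ with the nonzero eigenvalues $(1-2\lambda)^{-1/2}$, so it maps $U$ onto itself. Since $K$ is injective, either of the conditions $A_1\in U$ and $A_2\in U$ implies $w_1\in U$.

Suppose that $\dim U=1$. Then $w_2$ is a multiple of $e^{-\alpha s/2}$, and $[\ell_1,\ell_2;w_2]$ is a nonzero multiple of $\int w_2d\ell_1\int w_2d\ell_2$. If neither $A_i$ belonged to $U$, we could choose $\ell_i$ with $\int A_id\ell_i=0\ne\int w_2d\ell_i$ for $i=1,2$. This would contradict (9). Hence $w_1\in U$, which is case (a).

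Suppose from now on that $\dim U=2$. Then (10) gives $A_1\in U$. Thus $w_1=Qw_2$ for some nonzero $Q\in\mathcal A$.

*Step 3: An identity on balanced pairs.* By the definition of $U$, the map $\ell\mapsto\widehat\ell$ takes $\mathcal D$ onto $\mathcal A$. Hence (9) says that $(Q\widehat\nu_2)^\perp\perp(Q\widehat\nu_1)^\perp$. For small $\zeta_i$, the operators $\widehat\nu_1$ and $\widehat\nu_2$ are close to $K^p$ and $K$, so they are invertible. Put $w_*=Q^2w_2$. By (7),
$$
[\nu_1,\nu_2;w_*]=\langle Q\widehat\nu_1,Q\widehat\nu_2\rangle=0 \tag{11}
$$
for every balanced pair with small $\zeta_1,\zeta_2$.

*Step 4: The weight $w_0$.* Consider $[\nu_1,\nu_2;w_*]$, $[\nu_1,\nu_2;w_0]$ and $F(\nu_1,\nu_2)$ as functions of $(\zeta_1,\zeta_2)$. All three vanish at the origin, and we claim that their differentials there are linearly dependent. Otherwise they would be independent on some three dimensional subspace. The inverse function theorem would then give arbitrarily small balanced perturbations violating (11).

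So there are constants $(a,a_0,a_1)\ne0$ such that, with $f=aw_*-a_0w_0$, the function $[\nu_1,\nu_2;f]-a_1F$ has zero differential. Varying $\zeta_1$ and $\zeta_2$ separately gives
$$
Kf=a_1\Big(\frac spKw_2-K^3w_2\Big),\qquad K^pf=a_1z,\quad\text{where } z=K^{p+2}w_2-sK^pw_2. \tag{12}
$$
Because the $\zeta_i$ have mass zero, these identities hold at first only up to additive constants. Integration against $\chi_p$ and $\chi_1$, respectively, shows that the constants vanish.

Apply $K^{p-1}$ to the first identity and use (6). The result is $K^pf=-a_1z/p$. Comparison with the second identity gives $a_1z=0$. But $\int z\,d\chi_3=c_2-3c_2\ne0$, so $a_1=0$. Then $Kf=0$, and hence $aw_*=a_0w_0$. Since $w_0\ne0$, we must have $a\ne0$. This is case (b).

*Step 5: Sufficiency.* Let $(\mu,\Sigma)$ be the root of the reduced system. Then $R_x$ and $R_t$ are independent.

In case (a), the location equation gives $E[R_xe^{-\alpha|R_x|^2/2}]=0$. The left side of (4) contains this expectation as a factor, so it vanishes.

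In case (b), define the following elements of $\mathcal A$:
$$
N_x=Ee^{|R_x|^2D},\quad N_t=Ee^{R_t^2D},\quad L_i=E\big[R_{x,i}e^{|R_x|^2D}\big],\quad L_t=E\big[R_te^{R_t^2D}\big].
$$
For small $\eta$, $N_x$ and $N_t$ are close to $K^p$ and $K$, so $QN_x$ and $QN_t$ are nonzero. The location equations say that $L_i\perp QN_t$ and $L_t\perp QN_x$. The equation for $w_0$ gives
$$
\langle QN_x,QN_t\rangle=E(Q^2w_2)(s)=\kappa Ew_0(s)=0 .
$$
By (7), $L_i\perp L_t$ for every $i$, and this is (4). Lemma 4.1 completes the proof. $\square$

If the characteristic roots are real, then $N_x$ and $N_t$ always have positive eigenvalues. Step 5 then applies to every root of the reduced system, at every absolutely continuous product law for which the expectations exist.

Both $\kappa=0$ and $\kappa\ne0$ occur in case (b). For $\alpha>0$, the choice $Q=1+(2/\alpha)D$ gives
$$
w_1(s)=e^{-\alpha s/2},\qquad w_2(s)=\Big(1+\frac{\alpha s}2\Big)e^{-\alpha s/2}, \tag{13}
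$$
with $\kappa=0$, so that any $w_0$ satisfying (C1) and (C2) may be used. The pair $w_1=1$, $w_2=s$ is an analogue of the fourth moment matrix discussed by Nordhausen and Tyler (2015). An example with $\kappa=1$ is
$$
w_0=w_1=w_2=(1+\alpha_1)^{d/2}e^{-\alpha_1s/2}-(1+\alpha_2)^{d/2}e^{-\alpha_2s/2},\qquad0<\alpha_1<\alpha_2 .
$$

### 4.2 Characterizations of the Density Power Divergence

Suppose that an estimator optimizes a criterion depending on the data through the mean of a function of $s$. Its equations then have $w_1=w_2$.

**Corollary 4.3.** *If $w_1=w_2\ge0$, then the slope is protected if and only if this weight is proportional to $e^{-\alpha s/2}$ for some $\alpha\ge0$.*

**Proof:** In case (b), $Q$ would be the identity on $U$. Then $w_2=\kappa w_0$ and $\int w_2\,d\chi_d=0$. This is impossible for a nonnegative, nonzero weight. $\square$

In general, Theorem 4.2 requires $w_1$ and $w_2$ to be exponential polynomials. This excludes the weights of Huber, of Tyler and of the multivariate $t$ likelihood. It also excludes every weight with a finite rejection point, including those of the biweight S-estimator and the minimum covariance determinant. For each of them there are product laws arbitrarily close to the normal at which the root near $(0,I)$ has a nonzero slope.

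We next drop equivariance. Let $B\in C^3(0,\infty)$ satisfy $B''>0$, and put $\omega(u)=uB''(u)$. Assume that $\omega(u)$ and $u\omega'(u)$ are bounded on $(0,1]$. The Bregman divergence $\int\{B(g)-B(f)-B'(f)(g-f)\}$ has the estimating equation
$$
\int\omega(f)\,\nabla\log f\;(dP-f\,d\xi)=0, \tag{14}
$$
where $f$ is the $N_d(\mu,\Sigma)$ density and the gradient is in $(\mu,\Sigma)$. Protection near $N_d(0,\tau^2I)$ is defined by rescaling Definition 4.1.

**Corollary 4.4.** *Equation (14) protects the slope near $N_d(0,\tau^2I)$ for every $\tau>0$ if and only if $B''(u)=cu^{\alpha-1}$ with $c>0$ and $\alpha\ge0$. Equivalently, the divergence is a multiple of a density power divergence.*

**Proof:** Divide the data by $\tau$ and put $u_0=(2\pi\tau^2)^{-d/2}$. Then (14) takes the form (3), with weights that also depend on $|\Sigma|$:
$$
w_1=w_2=\omega\big(u_0|\Sigma|^{-1/2}e^{-s/2}\big),\qquad w_0=(s-d)w_1-\int(s-d)w_1\,d\chi_d .
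$$
These weights and their derivatives in $|\Sigma|$ satisfy (C1) locally uniformly. For each frozen value of $|\Sigma|$, $\psi$ has mean zero under $N_d(0,I)$. Hence the Jacobian is still (5). It is nonsingular, because $c_1,c_2>0$ and $c_0=d^{-1}\int(s-d)^2w_1\,d\chi_d>0$.

Lemma 4.1 therefore remains valid. Steps 1–4 evaluate the equations only at $\Sigma=I$, so the necessity part of Corollary 4.3 applies to the weights at $|\Sigma|=1$. It gives $\omega(u)=cu^\alpha$ on $(0,u_0)$, and $u_0$ is arbitrary. The converse is case (a) of Theorem 4.2. $\square$

Requiring the intercept and the error variance to be correct as well determines the remaining weight $w_0$.

**Corollary 4.5.** *Let $w_1=w_2=e^{-\alpha s/2}$. The following are equivalent.*

*(i) For small $\eta$ and every $P\in\mathcal P_\eta$ with $T\sim N(0,1)$, the root near $(0,I)$ has $\mu_t=0$ and $\Sigma_{tt}=1$.*

*(ii) The weight $w_0$ is proportional to $\{s-d/(1+\alpha)\}e^{-\alpha s/2}$.*

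*For $\alpha>0$, these are the estimating equations of the logarithmic criterion $L_P$.*

**Proof:** Under (ii), the equations are
$$
Ee^{-\alpha s/2}R=0,\qquad Ee^{-\alpha s/2}\Big(RR^\top-\frac{I}{1+\alpha}\Big)=0 .
$$
For block diagonal $\Sigma$ they follow from the same equations for $X$ and $T$ separately. Those for $T$ are solved by $(0,1)$. Those for $X$ have a root near $(0,I_p)$, as in Lemma 4.1. This gives (i).

Conversely, put $z_0(s)=\{s-p/(1+\alpha)\}e^{-\alpha s/2}$, so that $\int z_0\,d\chi_p=0$. In Step 1 take $\ell_1=\ell_2=\zeta_2=0$ and a small $\zeta_1$ with $\int z_0\,d\zeta_1=0$. By symmetry and uniqueness, the root has $\mu_x=0$, $\Sigma_{xt}=0$ and $\Sigma_{xx}=\rho I$.

Under (i), the equation for $w_2$ reduces to $\int z_0(s/\rho)\,\nu_1(ds)=0$. When $\nu_1=\chi_p$, this has a simple zero at $\rho=1$. For small $\zeta_1$ it therefore has a unique nearby zero, which is again $\rho=1$. The equation for $w_0$ now gives $\int Kw_0\,d\zeta_1=0$.

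It follows that $Kw_0\in\operatorname{span}\{1,z_0\}$, and integration against $\chi_p$ removes the constant. The operator $K$ is injective and maps the function in (ii) to $(1+\alpha)^{-1/2}z_0$. This gives (ii). $\square$

### 4.3 Estimators Based on Censored Data

The censored data estimator solves $\Psi_{P_n}(\vartheta)=0$, where $\vartheta=(\mu,\Sigma)$. Assume that $\psi(R)$ and its derivative in $\vartheta$ are jointly continuous, and bounded in $\xi$ locally uniformly in $\vartheta$. This holds for the MDPDE, and for (13) with the $w_0$ of Corollary 4.5.

**Proposition 4.6.** *Assume (A), and let $\vartheta_0$ be a root of $\Psi_P$ with nonsingular Jacobian $\Lambda$. Almost surely, for large $n$ there are roots $\widehat\vartheta_n$ of $\Psi_{P_n}$ that converge to $\vartheta_0$. If $\psi$ at $\vartheta_0$ satisfies (1), then*
$$
\sqrt n(\widehat\vartheta_n-\vartheta_0)\xrightarrow{\ d\ }N\big(0,\Lambda^{-1}\Omega_\psi\Lambda^{-\top}\big).
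$$

**Proof:** By weak convergence, $\Psi_{P_n}$ and its derivative converge almost surely, uniformly on compact sets. The inverse function theorem gives the roots. As in Theorem 4.4 of Ghosh and Basu (2014), expansion gives
$$
0=\Psi_{P_n}(\vartheta_0)+\{\Lambda+o(1)\}(\widehat\vartheta_n-\vartheta_0).
$$
Proposition 2.1 completes the proof. $\square$

For a protecting equation and a model (2) close to a normal law, the root of Lemma 4.1 has slope $\beta_0$. Under the conditions above, the estimated slope is then consistent and asymptotically normal, although both working models may be wrong.

## 5 Robustness: Influence Function and the Cost of Protection

Following Ghosh and Basu (2014), we measure influence by contaminating the joint law of the covariates and the lifetime. By (5), the influence function of the slope at the standard normal law is $w_2(s)\,xt/c_2$, where $s=|x|^2+t^2$. Put $k=d+4$. The gross error sensitivity, and the variance of each coordinate of the influence function, are
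$$
\Gamma(w_2)=\sup_s\frac{s|w_2(s)|}{2|c_2|},\qquad V(w_2)=1+\int\Big(\frac{w_2}{c_2}-1\Big)^2d\chi_k .
$$
Without censoring, $1/V$ is the efficiency relative to maximum likelihood. For the MDPDE,
$$
\Gamma=\frac{(1+\alpha)^{k/2}}{e\alpha},\qquad V=\Big(1+\frac{\alpha^2}{1+2\alpha}\Big)^{k/2},\qquad\text{so}\qquad V-1\sim\frac{k}{2e^2\Gamma^2}\quad(\alpha\to0). \tag{15}
$$

If protection is not required, the loss can be exponentially small. For large $\Gamma$, the weight $w_2=\min(1,\Gamma/s)$ has $c_2\ge1/2$, sensitivity at most $\Gamma$, and $V-1\le4\chi_k((\Gamma,\infty))$. The classification shows that protection rules this out.

**Theorem 5.1.** *Let $V^*(\Gamma)$ be the infimum of $V(w_2)$ over all equations (3) that protect the slope and have sensitivity at most $\Gamma$. There are constants $0<b_1<b_2$, depending only on $d$, such that*
$$
b_1\Gamma^{-4}\le V^*(\Gamma)-1\le b_2\Gamma^{-4}
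$$
*for all large $\Gamma$. The weights (13) with $\alpha=2/\Gamma$ satisfy the upper bound.*

**Proof:** We write $\lesssim$ for an inequality up to a constant depending only on $d$.

For (13) we have $0\le1-w_2\le\alpha^2s^2/8$. Hence $c_2\to1$ and $V-1\lesssim\alpha^4$ as $\alpha\to0$. Since $u(1+u)e^{-u}<1$ for $u\ge0$, the sensitivity is at most $1/(\alpha c_2)\le2/\alpha$ for small $\alpha$. This proves the upper bound.

For the lower bound, normalize $c_2=1$ and put $\Delta=(V-1)^{1/2}$. We may assume that $\Delta$ is smaller than a fixed constant. By Theorem 4.2, $w_2$ has a minimal equation
$$
a_2w_2''+a_1w_2'+a_0w_2=0,
$$
with $a_2=0$ in case (a). Since $s|w_2(s)|\le2\Gamma$, all translates of $w_2$ tend to zero. The characteristic roots therefore have negative real parts. We may thus take $a_0,a_1,a_2\ge0$ with sum one.

Fix a probability density $\ell\in\mathcal D$ supported in $[1,2]$, and put $u=\ell\star w_2$. This function solves the same equation and satisfies $s|u(s)|\le2\Gamma$. Integration by parts and the Cauchy–Schwarz inequality give
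$$
|u(0)-1|+|u'(0)|+|u''(0)|\lesssim\Delta .
$$
The equation at zero now gives $a_0\lesssim\Delta$. In particular, $\max(a_1,a_2)\ge1/3$.

Let $s_*>0$ be the first point at which $|u-1|=1/2$. It exists because $u\to0$. On $[0,s_*]$ we have $|a_2u''+a_1u'|=a_0|u|\lesssim\Delta$. If $a_2>0$, solving for $u'$ gives
$$
|u'(s)|\lesssim\Delta+\frac{\Delta}{a_2}\int_0^se^{-a_1r/a_2}dr\le\Delta+\Delta\min\Big(\frac s{a_2},\frac1{a_1}\Big)\lesssim\Delta(1+s).
$$
If $a_2=0$, the same bound is immediate. Integration yields $1\lesssim\Delta(1+s_*)^2$.

Finally, $s_*/2\le s_*|u(s_*)|\le2\Gamma$. Therefore $\Delta\gtrsim(1+4\Gamma)^{-2}$, which is the lower bound. $\square$

## 6 Numerical Illustration

For the weights (13), direct integration gives
$$
c_2=\frac{1+\frac{k\alpha}{2(1+\alpha)}}{(1+\alpha)^{k/2}},\qquad
V=\frac{1+\frac{k\alpha}{1+2\alpha}+\frac{k(k+2)\alpha^2}{4(1+2\alpha)^2}}{c_2^2\,(1+2\alpha)^{k/2}},\qquad
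\Gamma\approx\frac{0.8400}{\alpha c_2}.
$$
Table 1 compares these values with (15) at equal sensitivity. The gain is modest in absolute terms. The ratio of the two losses grows with $\Gamma$, in agreement with Theorem 5.1.

**Table 1.** Asymptotic variance of the slope for one covariate and no censoring.

| $\Gamma$ | MDPDE: $\alpha$ | MDPDE: $V$ | Weights (13): $\alpha$ | Weights (13): $V$ |
|---|---|---|---|---|
| 3.63 | 0.157 | 1.057 | 0.30 | 1.048 |
| 6.12 | 0.075 | 1.015 | 0.15 | 1.007 |
| 8.78 | 0.048 | 1.006 | 0.10 | 1.002 |

## 7 Conclusion

A wrong covariate model can bias the joint MDPDE whenever the conditional Rényi entropy depends on the regression parameter. On the logarithmic time scale the slopes are unaffected, and this property singles out the density power divergence among smooth Bregman divergences. Among regular affine equivariant M-estimators there is exactly one further family with the property. It improves the loss of efficiency from order $\Gamma^{-2}$ to the optimal order $\Gamma^{-4}$.

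The classification concerns equations of the form (3). It does not cover estimators based on pairs of observations or on separate fits for the covariates and the response. Theorem 5.1 concerns the variance without censoring, and we have not determined the optimal weights for a given censoring law.
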